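# TWO-SIDED WORST-CASE BOUNDS FOR CONJUGATE GRADIENT METHODS WITH GENERAL EIGENVALUE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

For symmetric, positive definite systems in exact arithmetic, the Chebyshev bound for the minimum residual conjugate gradient algorithm is attained by a system whose eigenvalues are quantiles of the arcsine distribution. We extend this construction to any distribution on a compact positive interval. The relative residual is then at least $1/\cosh L$, where $L$ is the supremum of the normalized potential of the distribution.

If the potential equals $L$ throughout an interval, the same quantity is an upper bound, up to an explicit factor, for all matrices whose eigenvalues outside that interval are no denser than the distribution. Under a separation hypothesis on the eigenvalues, this gives the inequality conjectured by Beckermann and Kuijlaars, with the best constant, 2, whenever their extremal set is an interval. For sets with gaps we give a constant depending on the gaps and show that no absolute constant exists. We also find the asymptotically exact worst-case iteration count under a bound on the trace relative to the smallest eigenvalue.

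## Introduction

Conjugate gradient methods solve a symmetric, positive definite system

$$Ax=b$$

by selecting, at step $k$, a best approximation $x_k$ from the span of $b,Ab,\ldots,A^{k-1}b$. If the eigenvalues lie in $[\alpha,\beta]$, with $0<\alpha<\beta$, the residual $r_k=b-Ax_k$ of the minimum residual variant satisfies

$$\frac{\|r_k\|}{\|b\|}\le \frac{1}{\cosh\left(k\cosh^{-1}\frac{\beta+\alpha}{\beta-\alpha}\right)}. \tag{1}$$

Cline [7, Theorems 2 and 3] derives this bound and constructs a system of order $k+1$ for which it is an equality (see also Meinardus [9]). Since (1) sees only the ends of the spectrum, it can be very pessimistic. In one of Cline's experiments it calls for 9557 steps where 226 are observed.

Three later developments are closest to our subject. First, Greenbaum [8] found the exact worst case for a given matrix, in terms of an extremal subset of its eigenvalues which is generally not known in advance. Second, Beckermann and Kuijlaars [3], [4] found the $k$-th root asymptotics of the worst case for sequences of matrices with a limiting eigenvalue distribution. They conjectured that their formula should also give an inequality for a single matrix. Third, Beckermann and Helart [2] proved such an inequality for a class of distributions in which the outlying eigenvalues are at the lower end. Their constant is explicit but very large, and they left open whether a modest one is possible.

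Here we extend both halves of Cline's result to general distributions, at every finite step and with no loss in the case he treats. Section 1 contains the main results: the construction (Theorem 3) and the resulting two-sided bound (Theorem 4). Section 2 applies them to the conjecture of Beckermann and Kuijlaars. Section 3 concerns isolated eigenvalues and revisits Cline's experiment. Section 4 shows that, in (1), a bound on the largest eigenvalue may be replaced by a bound on a mean of the $k$ largest.

## 1. Potential Bounds and Systems Which Attain Them

Throughout, $A$ is symmetric and positive definite, $b\ne0$, $k\ge1$, and arithmetic is exact. Eigenvalues are counted without multiplicity, except in a trace. We use only the defining property

$$\|r_k\|=\min\{\|Q(A)b\|:\ \deg Q\le k,\ Q(0)=1\}.$$

Replacing $b$ by $A^{-1/2}b$ transfers every result to the relative $A$-norm error of the standard algorithm.

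By a *distribution of degree $k$* we mean a positive measure $\nu$ of mass $k$ on a bounded part of $(0,\infty)$ for which $\log t$ is integrable. Its *potential* and its *level* are

$$\phi_\nu(s)=-\int\log|1-s/t|\,d\nu(t),\qquad L(\nu)=\sup_{s>0}\phi_\nu(s).$$

Letting $s\to0$ in $\phi_\nu(s)\ge-\int\log(1+s/t)\,d\nu(t)$ shows that $L(\nu)\ge0$. A distribution of finite level has no atoms.

We shall need the classical integrals

$$\frac1\pi\int_0^\pi\log|y-\cos\theta|\,d\theta=\cosh^{-1}\max(1,|y|)-\log2\qquad(y\text{ real}), \tag{2}$$

$$\frac1\pi\int_0^\pi\frac{d\theta}{z-\cos\theta}=\frac1{\sqrt{z^2-1}}\qquad(z\notin[-1,1]), \tag{3}$$

where the root behaves like $z$ at infinity. Let $\omega_{[\alpha,\beta]}$ be the arcsine probability measure on $[\alpha,\beta]$. By (2), its level is $\cosh^{-1}\frac{\beta+\alpha}{\beta-\alpha}$, and its potential takes that value throughout $[\alpha,\beta]$. Thus the right side of (1) is $1/\cosh L(k\omega_{[\alpha,\beta]})$.

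Now take any nodes $0<d_0<\cdots<d_k$. We say that $\nu$ *interlaces* them if $\nu=\nu_1+\cdots+\nu_k$, where $\nu_j$ is a probability measure on $[d_{j-1},d_j]$. Put

$$\ell_i=\prod_{j\ne i}\frac{d_j}{d_j-d_i},\qquad F=\sum_{i=0}^k|\ell_i|.$$

By Lagrange interpolation, $Q(0)=\sum\ell_iQ(d_i)$ whenever $\deg Q\le k$. The sign of $\ell_i$ is $(-1)^i$. Hence the polynomial $P$ of degree $k$ with $P(d_i)=(-1)^i$ has $P(0)=F>1$.

For $0<\theta<\pi$, the equation $P(t)=\cos\theta$ has a root $t_j(\theta)$ in each interval $(d_{j-1},d_j)$. These are all of its roots. They are therefore simple and continuous in $\theta$, and $P'(t_j)$ has sign $(-1)^j$. The range of $t_j$ is the interval

$$B_j=\{t\in(d_{j-1},d_j):|P(t)|<1\}.$$

Let $\nu_j^*$ be the distribution of $t_j(\theta)$ when $\theta$ is uniform on $(0,\pi)$. Then $\nu^*=\sum\nu_j^*$ is absolutely continuous and interlaces the nodes. We have

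$$\prod_{j=1}^k\left(1-\frac{s}{t_j(\theta)}\right)=\frac{P(s)-\cos\theta}{F-\cos\theta},$$

so (2) gives

$$\phi_{\nu^*}(s)=\cosh^{-1}F-\cosh^{-1}\max(1,|P(s)|). \tag{4}$$

Thus $L(\nu^*)=\cosh^{-1}F$, and the potential equals its level on every $B_j$.

If $A$ has at most $k$ eigenvalues, then $r_k=0$. Otherwise, by Greenbaum [8] (see also [5, equation (2.5)]), there are $k+1$ eigenvalues which, taken as nodes, give

$$\min_{\deg Q\le k,\ Q(0)=1}\ \max_\lambda|Q(\lambda)|=1/F,$$

where the maximum is over all eigenvalues of $A$. Together with (4), this proves the following.

**Theorem 1.** *If $A$ has more than $k$ eigenvalues, there is an absolutely continuous distribution $\nu^*$, interlacing $k+1$ of them, such that for every $b$*

$$\frac{\|r_k\|}{\|b\|}\le\frac1{\cosh L(\nu^*)}.$$

We next estimate $L(\nu^*)$ without knowing the nodes. Let $K\subset(0,\infty)$ be a compact set of positive capacity, for example a finite union of intervals. Frostman's theorem [10, Section 3.3], applied to $\{1/s:s\in K\}$, provides a probability measure $\eta_K$ on $K$ and a constant $g(\infty)$ such that

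$$g(t)=g(\infty)+\int\log|1-s/t|\,d\eta_K(s)$$

is nonnegative for all $t>0$, and vanishes on $K$ outside a set of capacity zero (hence of length zero). This is the Green function of the complement of $K$ with pole at $0$. By Fubini's theorem, every distribution of degree $k$ satisfies

$$L(\nu)\ \ge\ \int\phi_\nu\,d\eta_K\ =\ k\,g(\infty)-\int g\,d\nu, \tag{5}$$

with equality if $\phi_\nu=L(\nu)$ on $K$.

The complement of $K$ in $(0,\infty)$ consists of two outer intervals and possibly some inner ones, which we call *gaps*. The function $g$ decreases on the left outer interval, increases on the right one, and is a concave function of $1/t$ on each gap. Within each component, therefore, a nonempty set $\{g>y\}$ is an open interval. In the outer components it has the form $(0,c)$ or $(c,\infty)$. Put

$$\Gamma=\sum_{\text{gaps}}\ \sup_{\text{gap}}\,g .$$

This is zero if $K$ is an interval, and finite if $K$ has finitely many gaps.

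An open interval containing $m$ nodes meets at most $m+1$ of the intervals $(d_{j-1},d_j)$, so its $\nu^*$-mass is at most $m+1$. If it has the form $(0,c)$ or $(c,\infty)$, its mass is at most $m$. We apply this to the sets $\{g>y\}$ in each component and integrate over $y>0$. Since $\int_Kg\,d\nu^*=0$, we obtain

$$\int g\,d\nu^*\le\sum_{\lambda\notin K}g(\lambda)+\Gamma ,$$

where the sum is over eigenvalues of $A$. Theorem 1 and (5) now yield:

**Theorem 2.** *For every compact $K\subset(0,\infty)$ of positive capacity, either $r_k=0$ or*

$$\cosh^{-1}\frac{\|b\|}{\|r_k\|}\ \ge\ k\,g(\infty)-\sum_{\lambda\notin K}g(\lambda)-\Gamma .$$

Up to this point we have adapted known ideas. The use of the set $\{|P|\le1\}$ and its equilibrium measure, and the sum over gaps, come from the work of Christiansen, Simon and Zinchenko [6] on Chebyshev and residual polynomials. Theorem 2 is their argument with the eigenvalues outside $K$ included in the count. The new step is a converse to Theorem 1 which holds for *every* interlacing distribution.

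**Theorem 3.** *Let $\nu$ be any distribution interlacing the nodes $0<d_0<\cdots<d_k$. Let $A=U\operatorname{diag}(d_i)U^T$ with $U$ orthogonal, and let $U^Tb$ have components $|\ell_i|^{1/2}$. Then*

$$\frac{\|r_k\|}{\|b\|}\ \ge\ \frac1{\cosh L(\nu)},$$

*with equality for $\nu=\nu^*$.*

Proof: If $\deg Q\le k$ and $Q(0)=1$, the Cauchy–Schwarz inequality gives

$$1=\Big(\sum\ell_iQ(d_i)\Big)^2\le F\sum|\ell_i|\,Q(d_i)^2=F\,\|Q(A)b\|^2,$$

with equality for $Q=P/F$. Since $\|b\|^2=F$, we have $\|r_k\|/\|b\|=1/F$, as in [8]. By (4), it remains to prove that $L(\nu)\ge L(\nu^*)$.

We shall construct a probability measure $\eta$ on $\bigcup B_j$ for which the function

$$h(t)=\int\log|1-s/t|\,d\eta(s)$$

is finite and takes its maximum over $[d_{j-1},d_j]$ at every point of $B_j$, for each $j$. This will finish the proof, because then

$$L(\nu)\ge\int\phi_\nu\,d\eta=-\sum_j\int h\,d\nu_j\ \ge\ -\sum_j\int h\,d\nu_j^*=\int\phi_{\nu^*}\,d\eta=L(\nu^*).$$

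Let $\Pi(t)=\prod_{i=0}^k(d_i-t)$, which has sign $(-1)^j$ on $(d_{j-1},d_j)$. Since $1-P^2$ vanishes at the nodes, $q=(1-P^2)/\Pi$ is a polynomial of degree $k-1$. By partial fractions,

$$\frac{q(z)}{P(z)-\cos\theta}=\sum_{j=1}^k\frac{c_j(\theta)}{z-t_j(\theta)},\qquad c_j(\theta)=\frac{\sin^2\theta}{\Pi(t_j)P'(t_j)}>0 .$$

The sum of the $c_j$ is the ratio of the leading coefficients of $q$ and $P$, so it does not depend on $\theta$. Place mass $c_j(\theta)$ at $t_j(\theta)$ for each $j$, and average over $\theta$. This defines a finite positive measure $m$ on $\bigcup B_j$. By (3),

$$C(z):=\int\frac{dm(s)}{z-s}=\frac{q(z)}{\sqrt{P(z)^2-1}}\qquad\text{whenever }P(z)\notin[-1,1].$$

The formula covers all nonreal $z$. Indeed, $P-y$ has only real roots for $-1<y<1$, and by continuity also for $y=\pm1$.

Define $d\eta(s)=dm(s)/(Zs)$, where $Z>0$ makes the total mass one. Extend $h$ to complex arguments by the same formula. For $z=t+iy$ with $t,y>0$,

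$$\frac{\partial}{\partial t}h(t+iy)=\operatorname{Re}\int\Big(\frac1{z-s}-\frac1z\Big)d\eta(s)=\operatorname{Re}\frac{C(z)}{Zz}. \tag{6}$$

We have $C^2=-q/\Pi$ and $|\Pi(t+iy)|\ge|\Pi(t)|$. For $d_0/2\le t\le d_k$ and $0<y\le1$, the modulus of (6) is therefore at most a constant times the integrable function $|\Pi(t)|^{-1/2}$.

Now let $y\to0$. If $|P(t)|<1$, then $C^2=q^2/(P^2-1)$ tends to a negative number, so (6) tends to zero. If $|P(t)|>1$, then (6) tends to a number with the sign of $q(t)P(t)$, which is the sign of $-\Pi(t)P(t)$. Only finitely many $t$ have $|P(t)|=1$.

Monotone convergence, applied to $\log|t+iy-s|$, shows that $h(t+iy)\to h(t)$. Also $h(d_0/2)$ is finite. Integrating (6) and using dominated convergence, we find that $h$ is absolutely continuous on $[d_0/2,d_k]$, with derivative equal almost everywhere to the limit just described.

Consider the interval $(d_{j-1},d_j)$, on which $\Pi$ has sign $(-1)^j$. To the left of $B_j$ we have $|P|\ge1$ and $P$ has sign $(-1)^{j-1}$, so $h$ increases. On $B_j$ it is constant. To the right of $B_j$, $P$ has sign $(-1)^j$, so $h$ decreases. This is the required property. ∎

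For $\nu=k\omega_{[\alpha,\beta]}$, with $d_0=\alpha$ and $d_k=\beta$, the nodes are the Chebyshev extreme points. The $|\ell_i|$ are then proportional to $1/d_i$, halved at the two ends, which are the weights in Cline's proof.

More generally, let $\nu$ be $k$ times the equilibrium measure of $K$. Its level is $kg(\infty)$, and the nodes can be chosen in $K$. Schiefermayr [11] proved that $\max_K|Q|\ge1/\cosh(kg(\infty))$ whenever $\deg Q\le k$ and $Q(0)=1$. Theorem 3 shows that this already holds on $k+1$ explicit points of $K$.

Theorems 1 and 3 together give an exact formula.

**Corollary.** *If $A$ has more than $k$ eigenvalues, then*

$$\max_b\frac{\|r_k\|}{\|b\|}=\max_\nu\frac1{\cosh L(\nu)},$$

*where $\nu$ ranges over the distributions which interlace some $k+1$ eigenvalues of $A$.*

We can now bound the worst case from both sides by the same quantity.

**Theorem 4.** *Let $\nu$ be a distribution of degree $k$ and finite level $L$. Suppose that $\phi_\nu=L$ throughout a compact set $K\subset(0,\infty)$ of positive capacity with $\Gamma<\infty$. Call $A$ admissible if every open interval $J\subset(0,\infty)$ disjoint from $K$ contains at most $\nu(J)+1$ eigenvalues.*

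*(i) Suppose that $\nu$ and $K$ lie in $[\alpha,\beta]$, with $\alpha>0$. Then*

$$\frac1{\cosh L}\ \le\ \sup\frac{\|r_k\|}{\|b\|}\ \le\ \frac{e^{\delta}}{\cosh L},\qquad \delta=g(\alpha)+g(\beta)+2\Gamma, \tag{7}$$

*where the supremum is over all $b$ and all admissible $A$ with eigenvalues in $[\alpha,\beta]$. A system of order $k+1$ suffices for the lower bound.*

*(ii) Suppose that $A$ is admissible, and that each $J$ of the form $(0,c)$ or $(c,\infty)$ disjoint from $K$ contains at most $\nu(J)$ eigenvalues. Then for every $b$*

$$\frac{\|r_k\|}{\|b\|}\le\frac{e^{2\Gamma}}{\cosh L}.$$

Proof: For the upper bounds we may assume $r_k\neq0$. Put $L^*=\cosh^{-1}(\|b\|/\|r_k\|)$. Equality holds in (5), so Theorem 2 gives

$$L-L^*\le\sum_{\lambda\notin K}g(\lambda)-\int g\,d\nu+\Gamma .$$

In each component of the complement of $K$, apply the counting hypothesis to the intervals $\{g>y\}$ and integrate over $y$. In a gap, the sum exceeds the integral by at most the supremum of $g$ there. In case (i), the excesses in the outer components are at most $g(\alpha)$ and $g(\beta)$, since for larger $y$ the respective intervals contain no eigenvalue. In case (ii) there is no excess in the outer components. The integral over $K$ is nonnegative.

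Hence $0\le L\le L^*+\delta$, with $\delta$ replaced by $2\Gamma$ in case (ii). The upper bounds follow from $\cosh(L^*+\delta)\le e^\delta\cosh L^*$.

For the lower bound, recall that $\nu$ has no atoms. Take $d_0=\alpha$ and choose $d_i\in[\alpha,\beta]$ with $\nu([\alpha,d_i])=i$. Then $\nu$ interlaces these nodes, and an interval containing $m$ of them has mass at least $m-1$. The matrix of Theorem 3 is therefore admissible. ∎

The factor $e^\delta$ depends only on $K$, $\alpha$ and $\beta$. For $\nu=k\omega_{[\alpha,\beta]}$ and $K=[\alpha,\beta]$, every matrix with eigenvalues in $K$ is admissible and $\delta=0$. In that case (7) is exactly the pair of Theorems 2 and 3 of [7].

A sum of different arcsine measures gives a version of (1) in which each step has its own condition number. Its potential equals its level on the common part of the intervals, so Theorem 4(ii) and Theorem 3 give the following.

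**Corollary.** *Let $[\alpha_j,\beta_j]\subset(0,\infty)$, $j=1,\ldots,k$, have an intersection $[\alpha',\beta']$ of positive length, and put $\kappa_j=\beta_j/\alpha_j$. Let $\min\alpha_j=d_0<\cdots<d_k=\max\beta_j$ divide $\sum_j\omega_{[\alpha_j,\beta_j]}$ into parts of mass one. Suppose that, for $1\le i\le k$, the $i$-th smallest eigenvalue of $A$ is at least $\min(d_i,\alpha')$ and the $i$-th largest is at most $\max(d_{k-i},\beta')$. Then*

$$\frac{\|r_k\|}{\|b\|}\le\left[\cosh\sum_{j=1}^k\cosh^{-1}\frac{\kappa_j+1}{\kappa_j-1}\right]^{-1}\le\ 2\prod_{j=1}^k\frac{\sqrt{\kappa_j}-1}{\sqrt{\kappa_j}+1}.$$

*For the system of Theorem 3 with eigenvalues $d_0,\ldots,d_k$, the first inequality holds in the opposite direction.*

## 2. Asymptotic Estimates vs. Bounds for a Single Matrix

Let $\sigma$ be a probability measure with compact support in $[0,\infty)$ and continuous logarithmic potential. For $0<\rho<1$, let $\mu_\rho$ minimize the logarithmic energy among probability measures $\mu$ with $\rho\mu\le\sigma$. Let $S(\rho)$ be the support of $\sigma-\rho\mu_\rho$.

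We use the following facts about this constrained problem, which goes back to Rakhmanov; see [3]. The set $S(\rho)$ has positive capacity. The function $V(s)=-\int\log|s-t|\,d\mu_\rho(t)$ takes its maximum at every point of $S(\rho)$. Finally,

$$\rho\,\big(\max V-V(0)\big)=\int_0^\rho g_{S(v)}(0)\,dv,$$

where $g_S$ denotes the Green function of the complement of $S$ with pole at infinity.

Fix $N>k$, and put

$$\rho=k/N,\qquad K=S(\rho),\qquad L=N\int_0^{\rho}g_{S(v)}(0)\,dv .$$

The estimate of Beckermann and Kuijlaars for the relative error is $e^{-L}$, in the sense of $k$-th roots as $N\to\infty$. If $0\in K$ then $L=0$ and the estimate is trivial, so we assume $0\notin K$.

The distribution $\nu=k\mu_\rho$ has level $L$, attained throughout $K$. It satisfies $\nu\le N\sigma$, with equality outside $K$. Hence $A$ is admissible whenever consecutive eigenvalues are separated by $\sigma$-measure at least $1/N$. The nodes constructed in the proof of Theorem 4 have this separation, because $\nu\le N\sigma$. We obtain:

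**Corollary.** *Suppose that $K=S(k/N)$ does not contain $0$ and has $\Gamma<\infty$.*

*(i) If the eigenvalues of $A$ cut $(0,\infty)$ into intervals each of $\sigma$-measure at least $1/N$, the first and last included, then*

$$\frac{\|r_k\|}{\|b\|}\le\frac{e^{2\Gamma}}{\cosh L}\le 2e^{2\Gamma}\exp\Big(-N\int_0^{k/N}g_{S(v)}(0)\,dv\Big).$$

*In particular, the constant is $2$ whenever $S(k/N)$ is an interval.*

*(ii) If $\sigma$ lies in $[\alpha,\beta]$ with $\alpha>0$, then (7) holds for the class of matrices whose eigenvalues lie in $[\alpha,\beta]$ and are separated from one another by $\sigma$-measure at least $1/N$.*

Part (i) allows outlying eigenvalues at both ends, and it places no condition on the earlier sets $S(v)$. Part (ii) shows that, over this class, $e^{-L}$ is correct within factors which remain fixed as $k$ and $N$ grow in proportion.

The constant $2$ cannot be lowered. Take $\sigma=\omega_{[\alpha,\beta]}$, so that $S(\rho)=[\alpha,\beta]$, and place the eigenvalues at the quantiles $j/N$, $1\le j<N$. As $N\to\infty$, some $k+1$ of them approach Cline's nodes, and the worst case tends to $1/\cosh L$. This is asymptotic to $2e^{-L}$ as $k\to\infty$.

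Some dependence on the gaps is also unavoidable. Let $\sigma$ be the equilibrium measure of $K=[1,1+\epsilon]\cup[2,2+\epsilon]$, so that $S(\rho)=K$. Take $N=3$ and $k=1$, with eigenvalues at the quantiles $1/3$ and $2/3$. As $\epsilon\to0$, the worst relative residual tends to $1/3$. The capacity of $K$ tends to zero, however, so $e^{-L}\to0$.

## 3. The Cost of Isolated Extreme Eigenvalues

For an interval $K=[\alpha',\beta']$ the Green function is elementary. It vanishes on $K$, and elsewhere

$$g(t)=\log\frac{u(0)+u(t)}{|u(0)-u(t)|},\qquad u(t)=\sqrt{\frac{\alpha'-t}{\beta'-t}}, \tag{8}$$

with $u(\infty)=1$. By Theorem 2, the relative residual is at most $\epsilon\in(0,1)$ as soon as

$$k\ \ge\ \frac{\cosh^{-1}(1/\epsilon)+\sum_{\lambda\notin K}g(\lambda)}{g(\infty)}. \tag{9}$$

Each eigenvalue outside $K$ thus adds $g(\lambda)/g(\infty)$ steps to the Chebyshev count for $K$. For a large eigenvalue this is less than one step. For a small one, (8) gives

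$$g(\lambda)\le\log\frac{4\alpha'(\beta'-\lambda)}{\lambda(\beta'-\alpha')}.$$

When $K$ is wide this is about $\log(4\alpha'/\lambda)$, whereas the argument in [7, section 3] charges $\log(\beta'/\lambda-1)$. Earlier improvements of that charge are due to Axelsson and Lindskog [1] and to Beckermann and Helart [2].

Cline's Test Problem 1 has 1000 equally spaced eigenvalues and a right-hand side with equal components. In Figure 1 we evaluate (9) for this problem, with $K$ running from the fourteenth smallest eigenvalue to the largest. We have not optimized this choice. The counts are valid for every right-hand side, and they exceed the observed ones by less than five percent.

| Condition number | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|
| $g(\infty)$ | .2300 | .2292 | .2292 |
| $\sum g(\lambda)$ | 29.12 | 31.64 | 33.97 |
| Steps from (1), as given in [7] | 956 | 3023 | 9557 |
| Steps from (9) | 210 | 222 | 232 |
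| Steps observed in [7] | 201 | 215 | 226 |

Figure 1. Equally Spaced Eigenvalues: Steps for a Relative Residual of $10^{-8}$

## 4. Use of a Mean in Place of the Largest Eigenvalue

Sometimes an average of the eigenvalues is known when the individual values are not. Such information can be used by averaging (5) over a family of intervals. In the next theorem the eigenvalues are allowed to exceed $\beta$.

**Theorem 5.** *Let $0<\alpha<\beta$, and let $f\in C^2[\alpha,\infty)$ have $tf'(t)$ positive and nondecreasing. Suppose that $A$ has more than $k$ eigenvalues, all at least $\alpha$, and that the mean of $f$ over the $k$ largest is at most $\int f\,d\omega_{[\alpha,\beta]}$. Then (1) holds.*

Proof: Let $\nu=k\omega_{[\alpha,\beta]}$, and let $\nu^*$ and its nodes be those of Theorem 1. We must show that $L(\nu^*)\ge L(\nu)$. For $\alpha<c<\beta$, let $g_c$ be the function $g$ belonging to $[\alpha,c]$. Since $\phi_\nu=L(\nu)$ on that interval, (5) gives

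$$L(\nu^*)-L(\nu)\ge\int g_c\,d\nu-\int g_c\,d\nu^*. \tag{10}$$

Here $g_c=0$ on $[\alpha,c]$, and differentiating (8) shows that

$$g_c(t)=\int_c^t\frac{\sqrt{\alpha c}\ ds}{s\sqrt{(s-\alpha)(s-c)}}\qquad(t>c).$$

Put $\psi(t)=tf'(t)$, and for $c>\alpha$ define

$$w(c)=\frac1\pi\frac d{dc}\int_\alpha^c\frac{\sqrt{t-\alpha}\ \psi(t)}{\sqrt{c-t}}\,dt
=\frac1\pi\frac d{dc}\left[(c-\alpha)\int_0^1\sqrt{\frac v{1-v}}\ \psi\big(\alpha+v(c-\alpha)\big)\,dv\right].$$

The second form shows that $w$ is continuous and positive, with a finite limit at $\alpha$. By the first form and Abel's inversion formula,

$$\int_\alpha^s\frac{w(c)\,dc}{\sqrt{s-c}}=\sqrt{s-\alpha}\ \psi(s).$$

Consequently, for $t\ge\alpha$,

$$G(t):=\int_\alpha^\beta g_c(t)\frac{w(c)}{\sqrt{\alpha c}}\,dc=\int_\alpha^t\frac{1}{s\sqrt{s-\alpha}}\int_\alpha^{\min(s,\beta)}\frac{w(c)\,dc}{\sqrt{s-c}}\ ds\ \le\ f(t)-f(\alpha),$$

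with equality for $t\le\beta$. Since $f$ increases and $\nu^*$ interlaces the nodes,

$$\int G\,d\nu^*\le\sum_{j=1}^k\big(f(d_j)-f(\alpha)\big)\le\int\big(f-f(\alpha)\big)\,d\nu=\int G\,d\nu .$$

Multiplying (10) by $w(c)/\sqrt{\alpha c}$ and integrating over $(\alpha,\beta)$ now gives $L(\nu^*)\ge L(\nu)$. ∎

For $f=\log t$, the arcsine mean is $2\log\frac{\sqrt\alpha+\sqrt\beta}2$. Let $\gamma$ be the geometric mean of the $k$ largest eigenvalues, and take $\sqrt\beta=2\sqrt\gamma-\sqrt\alpha$. The theorem gives

$$\frac{\|r_k\|}{\|b\|}\le2\left(1-\sqrt{\alpha/\gamma}\right)^k.$$

For $f=t$ we obtain a bound in terms of the trace. Normalize the smallest eigenvalue to be $1$, and suppose that $\operatorname{tr}A\le\tau$, where $\tau>k+1$. Then Theorem 5 applies with $\beta=2\tau/k-1$. In the other direction, Cline's system on $[1,\,2\tau/(k+1)-1]$ has trace exactly $\tau$. Writing $T_k(y)=\cosh(k\cosh^{-1}y)$, we have:

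**Corollary.** *If $\tau>k+1$, then over all systems with $\operatorname{tr}A\le\tau\lambda_{\min}(A)$,*

$$\left[T_k\Big(\frac{\tau}{\tau-k-1}\Big)\right]^{-1}\le\ \sup\frac{\|r_k\|}{\|b\|}\ \le\ \left[T_k\Big(\frac{\tau}{\tau-k}\Big)\right]^{-1}.$$

If $\tau\le k+1$, there are at most $k$ distinct eigenvalues and $r_k=0$. Comparison of power series gives $\cosh\sqrt{2y}\le1/(1-y)$ for $0\le y<1$. A relative residual of at most $\epsilon\in(0,1)$ is therefore guaranteed once

$$k\ \ge\ (\tau/2)^{1/3}\big(\cosh^{-1}(1/\epsilon)\big)^{2/3}.$$

Since $\cosh^{-1}(1/(1-y))\sim\sqrt{2y}$ as $y\to0$, the lower bound shows that this count is asymptotically exact, including its constant, as $\tau\to\infty$ with $\epsilon$ fixed. The order $\tau^{1/3}$ was obtained by Spielman and Woo [12] from the estimates of [1].

Like Cline's, our lower bounds for a class of matrices come from specially constructed members of that class. A particular matrix or right-hand side may give faster convergence. Rounding errors, which we have not considered, may give slower convergence.
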